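# The Equations of a Generic Union of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic methods for subspace clustering, with or without missing data, replace a union of subspaces by the forms of some degree $t$ that vanish on it. This is justified when those forms have no other common zeros. Gadzinski [Gad22] asked when this happens for $t=2$, and showed that $kd\le n$ is enough for a generic union of $k$ subspaces of dimension $d$ in $\mathbb R^n$.

We answer this question completely. For $k\ge3$, and with one exception, the union is cut out by quadrics exactly when $n\ge 3d$ and $k\binom{d+1}2\le\binom n2$. We then prove that the same rule holds in higher degrees over $\mathbb C$: the union is cut out in degree $t$ exactly when $\binom{n+t-1}{t}-k\binom{d+t-1}{t}\ge n$. For each $d\ge2$, our proof covers every $k$ and all but finitely many pairs $(n,t)$ with $n\ge3d$. Finally, for $n\ge 3d+2$ and again with finitely many exceptions for each $d$, we determine the number and degrees of the minimal generators of the ideal of a generic union that lies on no quadric.

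## 1 Introduction

Suppose a dataset is drawn from a union $\Lambda=V_1\cup\ldots\cup V_k$ of $d$-dimensional subspaces of $\mathbb R^n$, and we have learned every form of degree $t$ that vanishes on it. Have we learned $\Lambda$?

Several methods depend on the answer. *Generalized principal component analysis* (GPCA) [VMS03] recovers subspaces from polynomials fitted to the data. When coordinates are missing, *low algebraic dimension matrix completion* (LADMC) [OPAB+21] and the *Veronese hitting subspace* method [Gad22] both try to recover the span of $\Lambda$ in a polynomial feature space, which carries the same information. The feature space grows quickly with $t$, so we would like to know the smallest degree that works.

Gadzinski calls $\Lambda$ a *quadratic set* when $t=2$ works. He proves that a generic union is a quadratic set if $kd\le n$, and asks for a characterization [Gad22, Proposition 3 and Question 1]. We will see that the true limit on $k$ is about $(n/d)^2$.

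For $d=1$, where $\Lambda$ is a set of points in projective space, the answer is known in every degree. It follows from the classical multisecant lemma; see [GKT23, Corollary 2.5]. That argument uses the freedom to move each linear condition independently. A subspace imposes its conditions in a large block, and this freedom is lost.

For $d\ge2$, sufficient degrees come from bounds on Castelnuovo–Mumford regularity. Derksen and Sidman proved that the regularity is at most $k$ [DS02]. For generic unions this was improved in [CT24] and [HHT26], and the order of growth in $k$ was found in [Ord26]. These bounds do not identify the exact degree. The minimal generators of the ideal are known for generic lines in $\mathbb P^3$ [Idà90] and for large numbers of generic points [HS96].

In this paper, we show that both the degree and the generators are given by counting dimensions. For quadrics, an unwanted common zero would force $\Lambda$ to lie on many singular quadrics, and we show that there are not enough of these. In higher degrees, we move the subspaces into special positions where single conditions can again be varied independently. We then use the stationarity argument of Nenashev [Nen17] and of Blomenhofer and Casarotti [BC23] to control the conditions that remain.

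## 2 Cutting Out a Union of Subspaces

We work over $\mathbb C$ unless we say otherwise. A property is *generic* if it holds outside a proper Zariski-closed set of configurations. Two subspaces are *disjoint* if they meet only in $0$.

Let $S^tV$ be the degree $t$ part of the symmetric algebra of $V$, and put $S^t=S^t\mathbb C^n$. The Veronese map is $x\mapsto x^t$, and forms of degree $t$ are linear functionals on $S^t$. The image of $\Lambda$ spans
$$\mathcal V_t=S^tV_1+\ldots+S^tV_k,$$
and the annihilator $I_t=\mathcal V_t^0$ consists of the forms vanishing on $\Lambda$. Put
$$N_t=\binom{n+t-1}{t},\qquad w_t=\binom{d+t-1}{t},\qquad \ell_t=N_t-kw_t,$$
so that $\dim I_t\ge\ell_t$. For generic $\Lambda$ with $2d\le n$, it is known that $\dim I_2=\max\{\ell_2,0\}$ [CCG12, Theorem 3.2].

**Definition 1.** *$\Lambda$ is **cut out in degree $t$** if $y^t\in\mathcal V_t$ only for $y\in\Lambda$. We say that $I_t$ **detects normals** if, at every non-zero $x\in V_i$, the differentials of its elements span $V_i^0$. Equivalently, $x^{t-1}u\notin\mathcal V_t$ for $u\notin V_i$.*

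The second property lets us read off a subspace from the gradients at any one of its points. For pairwise disjoint subspaces, the two properties together say that $I_t$ defines $\Lambda$ as a projective scheme. Expanding in an adapted basis shows that a union of two disjoint subspaces has both properties for all $t\ge2$.

Any union of at most two subspaces is a quadratic set, so the following theorem settles Gadzinski's question.

**Theorem 1.** *Let $1\le d<n$ and $k\ge3$. Over $\mathbb R$ or over $\mathbb C$, a generic $\Lambda$ is a quadratic set if and only if*
$$n\ge3d\quad\text{and}\quad k\binom{d+1}2\le\binom n2,$$
*or $(n,d,k)=(3,1,4)$.*

The second inequality says that $\ell_2\ge n$. In this form, it extends to higher degrees.

**Theorem 2.** *Let $d\ge2$, $n\ge3d$ and $t\ge3$. Put $\mu=n(2w_{t-1}+1)$, and suppose that*
$$N_t\ge\max\{2\mu^2,\ 32\mu w_t^2\}.\tag{1}$$
*Then, for every $k$, a generic $\Lambda$ is cut out in degree $t$ if and only if $\ell_t\ge n$. Furthermore, $I_t$ detects normals if $\ell_t\ge n-1$.*

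One step of the proof shows that $\dim I_t=\max\{\ell_t,0\}$ in this range, as conjectured in [CCG10]. Our last theorem concerns the ideal of $\Lambda$.

**Theorem 3.** *Let $d\ge2$, $n\ge3d+2$ and $t\ge3$, and suppose that*
$$N_t\ge3(t+1)^3n^2w_t^3.\tag{2}$$
*Then, for every $k$ and generic $\Lambda$, the multiplication map $(\mathbb C^n)^*\otimes I_t\to I_{t+1}$ is injective or surjective.*

**Proposition 1.** *Let $d\ge 2$. Condition (1) holds for all $t\ge3$ if $n\ge40d^4$, and condition (2) does if $n\ge144d^9$. For each $d$, either condition fails for only finitely many of the pairs $(n,t)$ allowed in its theorem.*

**Corollary 1.** *Fix $d\ge2$. The following hold for generic $\Lambda$, for all but finitely many pairs $(n,k)$ with $k\ge2$.*

1. *If $n\ge3d$, the least degree in which $\Lambda$ is cut out is the least $t$ with $\ell_t\ge n$.*
2. *Suppose $n\ge3d+2$ and $\ell_2\le0$, and let $t$ be the least degree with $\ell_t>0$. Then the ideal of $\Lambda$ is minimally generated by $\ell_t$ forms of degree $t$ and $\max\{\ell_{t+1}-n\ell_t,0\}$ forms of degree $t+1$.*

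We need three general facts. They are proved in the Appendix, along with Proposition 1.

Let $G=\mathrm{GL}_n(\mathbb C)$, with Lie algebra $\mathfrak g$. A covector $\partial$ acts on the symmetric algebra as a derivation, and $\mathfrak g\lambda$ is spanned by the products $u\cdot\partial\lambda$ with $u\in\mathbb C^n$. The first fact is a version of Terracini's lemma.

**Lemma 1.** *Let $T_1,\ldots,T_m\subseteq S^t$ be subspaces, let $z\colon P\to S^t$ be a morphism from a smooth variety, and let $O\subseteq P\times G^m$ be open. Suppose that for generic $g\in G^m$ there is $(p,g)\in O$ with $z(p)\in E=\sum g_iT_i$. Then, for generic $g$, we can choose such a $p$ and write $z(p)=\sum\lambda_i$, with $\lambda_i\in g_iT_i$, so that*
$$\mathfrak g\lambda_i\subseteq E+\operatorname{im}dz_p\quad\text{for all }i.$$

**Lemma 2.** *Consider the configurations of pairwise disjoint subspaces for which $\sum S^tV_i$ is direct. Among these, detecting normals is a Zariski-open condition. So is having both properties of Definition 1.*

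**Proposition 2.** *Let $n\ge3d$, $k\ge2$ and $t\ge2$. Assume that $d\ge2$ or $t=2$, and that $(n,d,k)\ne(3,1,4)$. Let the $V_i$ be pairwise disjoint, with $\dim I_t=\max\{\ell_t,0\}$. If $\ell_t\le n-2$, or if $\ell_t=n-1$ and $I_t$ detects normals, then $\Lambda$ is not cut out in degree $t$.*

## 3 Quadratic Sets

In this section, $\ell=\ell_2$. The main step is to count the singular quadrics containing $\Lambda$.

**Proposition 3.** *Let $n\ge3d$, $k\ge3$ and $\ell\ge n-1$, and let $\Lambda$ be generic. The set of $q\in I_2$ whose kernel meets at least three of the $V_i$ non-trivially has dimension at most $\max\{\ell-n,0\}$.*

*Proof.* Fix the rank $\rho\ge1$ of $q$ and the numbers $e_i=\dim V_i\cap\ker q$. Put $c=n-\rho$ and $\sigma=2d-\rho$.

Forms of rank $\rho$ have codimension $\binom{c+1}2$. The image of $V_i$ modulo $\ker q$ is isotropic of dimension $d-e_i$, so $e_i\ge\sigma/2$. For fixed $q$, the possible subspaces $V_i$ have codimension
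$$e_i(\rho-d+e_i)+\binom{d-e_i+1}2=w_2+h(e_i),\qquad h(e)=e\left(\frac{3e-1}2-\sigma\right),$$
in the Grassmannian. Here, the first term on the left is the Schubert condition and the second is isotropy. For generic $\Lambda$, the forms with these invariants therefore have dimension at most $\ell-\Phi$, where
$$\Phi=\binom{c+1}2+\sum_ih(e_i).$$

Suppose first that $\sigma\le1$. Then $h(0)=0$, and $h(e)\ge1-\sigma\ge0$ for $e\ge1$. At least three $e_i$ are positive, so
$$\Phi\ge\binom{c+1}2+3(n-c-2d+1)=3n-6d+\frac{(c-2)(c-3)}2\ge n.$$

Now suppose that $2\le\sigma<2d$, so that $d\ge2$. Since $h$ is increasing for $e\ge\sigma/2$, we have $h(e_i)\ge-\sigma(\sigma+2)/8$. Thus
$$\Phi-n\ge\psi(\sigma):=\binom{n-2d+\sigma+1}2-n-\frac{k\sigma(\sigma+2)}8.$$
The function $\psi$ is concave for $k\ge4$ and increasing for $k=3$, and $\psi(2d)=\ell-n$. Hence $\psi(\sigma)\ge\min\{\psi(2),\ell-n\}$. It is enough to show that $\psi(2)=\binom{n-2d+3}2-n-k$ is non-negative.

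By hypothesis, $kw_2\le\binom n2+1$. For $d=2,3$ this inequality is strict, since $\binom n2+1$ is never divisible by $3$. For $d\ge4$, we use $n-2d\ge n/3$ and $w_2\ge10$. This gives
$$\psi(2)\ge\begin{cases}(n^2-7n+3)/3&d=2,\\(n-9)(5n-8)/12&d=3,\\(n^2-21n+522)/180&d\ge4.\end{cases}$$
These bounds are non-negative unless $(n,d)=(6,2)$. In that case $\psi(2)=4-k$, so only $k=5$ remains. There $\rho\le2$, so $q$ is a product of two linear forms. One of them must vanish on three of the $V_i$, which is impossible because three of them span $\mathbb C^6$. $\square$

*Proof of Theorem 1.* **Normals.** Let $n\ge3d$ and $\ell\ge n-1$. We claim that $I_2$ generically detects normals. If not, then by symmetry it generically fails to do so on $V_1$. Fix $V_1$, and apply Lemma 1 to $z=xu+\lambda$, where $0\ne x\in V_1$, $u\notin V_1$ and $\lambda\in S^2V_1$. We obtain $z=\sum_{i\ge2}\lambda_i$, with $\lambda_i\in S^2V_i$ and
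$$\mathfrak g\lambda_i\subseteq\mathcal V_2+V_1u+x\mathbb C^n.$$
Since $xu\in\mathcal V_2$, the right-hand side exceeds $\mathcal V_2$ by at most $(d-1)+(n-d-1)$ dimensions. Its annihilator has dimension at least $\ell-n+2$.

The kernel of each form in this annihilator contains $x$ and all the vectors $\partial\lambda_i\in V_i$. At least two of the $\lambda_i$ are non-zero, because quadrics detect the normals of two disjoint subspaces. This contradicts Proposition 3.

**Sufficiency.** Let $n\ge3d$ and $\ell\ge n$. If a generic $\Lambda$ is not a quadratic set, Lemma 1 gives $y\notin\Lambda$ with $y^2=\sum\lambda_i$ and $\mathfrak g\lambda_i\subseteq\mathcal V_2+y\mathbb C^n$. At least three $\lambda_i$ are non-zero. Since $y^2\in\mathcal V_2$, the annihilator of $\mathcal V_2+y\mathbb C^n$ has dimension at least $\ell-n+1$. Again, this contradicts Proposition 3. In the exceptional case, four generic points of $\mathbb P^2$ are the intersection of two conics.

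**Necessity.** For $n\ge3d$, this follows from Proposition 2, the first step, and [CCG12].

Let $n<3d$. Then $V_3\cap(V_1+V_2)$ is a generic non-zero subspace of $V_1+V_2$, so it is not contained in $V_1$. The same holds after permuting the indices. A generic relation $x_1+x_2+x_3=0$ with $x_i\in V_i$ therefore has $x_i\notin V_j$ for $i\ne j$.

The $x_i$ give three distinct lines in a plane, so every element of $I_2$ vanishes on that plane. The plane lies in none of $V_1,V_2,V_3$, and in none of the remaining generic subspaces. It therefore contains points outside $\Lambda$.

**The real case.** Real configurations are Zariski dense, so a positive answer over $\mathbb C$ gives one over $\mathbb R$. Conversely, suppose a generic complex $\Lambda$ has a relation $y^2=\sum\lambda_i$ with $y\notin\Lambda$. We may fix the ranks $a_i$ of the $\lambda_i$.

Write each $\lambda_i$ as a sum of $a_i$ signed squares of independent vectors of $V_i$. Over $\mathbb C$, we can prescribe the signs. If $M$ is the matrix whose columns are $y$ and these vectors, the relation can thus be written as
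$$MJM^{\mathsf T}=0,\qquad J=\operatorname{diag}(1,-1,1,\ldots).$$
The form $J$ has a maximal isotropic subspace defined over $\mathbb R$. By Witt's theorem, the solutions are the matrices $M_0h$, where the rows of $M_0$ lie in this subspace and $h\in O(J)$. Real points are Zariski dense in $O(J)$, and hence in the set of solutions.

Now append $d-a_i$ free columns to the $i$th group of columns. Consider the open set where each group spans a $d$-dimensional subspace not containing $y$. By assumption, it dominates the space of configurations. Its real points give a Zariski-dense set of real unions that are not quadratic sets. $\square$

The table shows the largest $k$ for which $\Lambda$ is a quadratic set, with the earlier bound $\lfloor n/d\rfloor$ in parentheses.

| $n$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| 12 | 22 (6) | 11 (4) | 6 (3) | 2 (2) |
| 30 | 145 (15) | 72 (10) | 43 (7) | 29 (6) |
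| 100 | 1650 (50) | 825 (33) | 495 (25) | 330 (20) |

Note that $\binom n2$ counts the quadratic monomials in $n-1$ variables. By [Gad22, Proposition 6], LADMC needs $kw_2<\binom n2$ to identify $\mathcal V_2$ when even one coordinate per data point is hidden. So, for $n\ge3d$, whenever LADMC identifies $\mathcal V_2$ from such data, it also identifies $\Lambda$.

## 4 Sums of Generic Translates

Let $L$ be an irreducible $G$-module. Consider subspaces $T_1,\ldots,T_m\subseteq L$ of dimension at most $v$, and let $E=\sum g_iT_i$ for generic $g_i\in G$. Put
$$c=\operatorname{codim}E,\qquad e=\sum\dim T_i-\dim E.$$
The next lemma adapts the stationarity argument of [Nen17] and [BC23, Lemma 3.2], which the latter authors trace back to Ådlandsvik.

**Lemma 3.**

1. *If a fixed subspace $F$ meets $E$ non-trivially, then $c<v\dim F$.*
2. *If $T_1\subseteq\ldots\subseteq T_m$ and both $c$ and $e$ are positive, then $c+e\le v^2$.*

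*Proof.* Suppose $F\cap E\ne0$ and $E\ne L$. We claim that adding another generic translate of some $T_i$ strictly enlarges $F\cap E$. Otherwise, $F\cap E$ is unchanged when any $g_i$ is replaced by a new generic element, since the old and new intersections both equal the intersection with the enlarged sum. So $F\cap E$ is a constant subspace $K\ne0$. Replacing each $g_i$ by $hg_i$, we find that $h^{-1}K\subseteq E$ for generic $h\in G$. By irreducibility $E=L$, a contradiction.

The intersection can grow at most $\dim F-1$ times, so we reach $L$ after adding at most this many translates. This proves (1).

For (2), put $T_i=T_m$ for $i>m$. Let $E_i$ be the sum of the first $i$ translates, and let $a_i=\dim g_iT_i\cap E_{i-1}$. Suppose $a_i>0$ and $E_{i-1}\ne L$. Apply the claim to $F=g_{i+1}T_i$ and $E_{i-1}$. Since $T_i$ contains all earlier terms, we get $a_{i+1}>a_i$.

Hence there are at most $v$ indices from the first positive $a_i$ to the first $i$ with $E_i=L$. They include every index contributing to $e=\sum_{i\le m}a_i$ or to $c=\sum_{i>m}(\dim T_i-a_i)$. Each contributes at most $v$. $\square$

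The error in Lemma 3 disappears if enough of the summands contain a vector that we can move.

**Proposition 4.** *Let $T\subseteq X_0\subseteq X_2\subseteq L$, with $\dim X_2/X_0=2$ and $\dim X_2\le v$. Let $E$ be the sum of any number of generic translates of $T$ and of $f\ge v^2$ subspaces $g_j(X_0+\langle z_j\rangle)$, where $g_j\in G$ and $z_j\in X_2$ are generic. Then this sum is direct or equals $L$.*

*Proof.* We use Rado's theorem [Rad42]: generic vectors from subspaces $B_1,\ldots,B_f$ span a space of dimension $\min_J(\dim\sum_{j\in J}B_j+f-|J|)$.

Let $E_J$ be the sum obtained by using $X_2$ for $j\in J$ and $X_0$ for $j\notin J$, and let $c_J,e_J$ be its invariants. Rado's theorem in $L/E_\emptyset$ gives
$$\dim E=\min_J\,(\dim E_J+f-|J|).$$
Let $D$ be the total dimension of the summands of $E$. The term for $J$ equals both $\dim L-c_J+f-|J|$ and $D+|J|-e_J$. If it is less than $\min\{\dim L,D\}$, then $c_J>f-|J|$ and $e_J>|J|$. This contradicts Lemma 3(2). $\square$

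## 5 Equations of Higher Degree

Assume the hypotheses of Theorem 2, and drop the subscripts from $N_t,w_t,\ell_t$. Put $v=2w+1$ and $\gamma=6\mu v$. Note that $w\ge4$, $v\le\mu$ and $\gamma\le13.5\,\mu w$.

We will let the subspaces collide in pairs, as in the "sundial" degeneration of Hartshorne and Hirschowitz [HH82]. Let $V,V'$ be $d$-dimensional subspaces meeting in a line $\langle o\rangle$, and let $b_1,b_2$ be independent modulo $V+V'$. Define
$$X_0=S^tV+S^tV',\qquad X_1=X_0+\langle o^{t-1}b_1\rangle,\qquad X_2=X_1+\langle o^{t-1}b_2\rangle,$$
so that $\dim X_j=2w-1+j$.

Choose a basis of $V'$ containing $o$, and obtain $V'_\varepsilon$ by replacing $o$ with $o+\varepsilon b_1$. For $\varepsilon\ne0$, this subspace is disjoint from $V$, and we put $T(\varepsilon)=S^tV\oplus S^tV'_\varepsilon$. In the monomial basis of $T(\varepsilon)$, replace $(o+\varepsilon b_1)^t$ by $((o+\varepsilon b_1)^t-o^t)/\varepsilon$. This shows that the spaces $T(\varepsilon)$ extend to a vector bundle with $T(0)=X_1$. The same holds in degree $t-1$.

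**Definition 2.** *A **block** is a translate of $S^tV$, $X_0$, $X_1$ or $X_2$. Its **support** is the corresponding translate of $V$ or $V\cup V'$. For a block $Y$, let $Y'$ be the corresponding translate of $S^{t-1}V$ in the first case, and of the degree $t-1$ version of $X_2$ in the others. The **neighborhood** of $Y$ is $M=\mathbb C^n\cdot Y'$.*

All derivatives of elements of $Y$ lie in $Y'$, so $Y\subseteq\mathfrak gY\subseteq M$. We also have $\dim Y'\le\mu/n$ and $\dim M\le\mu$. Expanding in an adapted basis shows that $y^t\in Y$ only if $y$ is in the support of $Y$.

We first treat sums that leave some room.

**Proposition 5.** *Let $E=\sum Y_i$ be a sum of generically translated blocks whose dimensions add up to at most $N-\gamma$. Then the sum is direct, and $M_i\cap E=Y_i$ for each $i$. Furthermore, $y^t\in E$ only if $y$ lies in the support of some block.*

*Proof.* We apply Lemma 3(1) three times.

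- Any six of the $M_i$ are independent, since $N\ge2\mu^2\ge5\mu+\mu^2$.
- A sum of at most six $M_i$ is disjoint from the sum of the remaining blocks, since the latter has codimension at least $6\mu v$.
- Any five of the $Y_i'$ are independent, since $N_{t-1}\ge N/n\ge2(\mu/n)^2$ and $\mu/n\ge7$.

The second point gives the first two assertions.

Suppose the last assertion fails. Lemma 1 gives a vector $y$ outside the supports, with $y^t=\sum\lambda_i$ and $\mathfrak g\lambda_i\subseteq E+y^{t-1}\mathbb C^n$. This space exceeds $E$ by at most $n-1$ dimensions.

Each $Y_i$ lies in $S^tU_i$ for some subspace $U_i$ of dimension at most $2d+1$. If $\lambda_i\ne0$, multiply a non-zero derivative of $\lambda_i$ by a complement of $U_i$. We get a subspace of $\mathfrak g\lambda_i\subseteq M_i$ that is disjoint from $Y_i$ and has dimension at least $n-2d-1\ge n/6$. Six such subspaces would be independent modulo $E$, which is impossible. So at most five $\lambda_i$ are non-zero.

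For every covector $\partial$ with $\partial y=0$, we have $\sum\partial\lambda_i=0$. By the third point, each $\partial\lambda_i=0$. Thus every $\lambda_i$ is a multiple of $y^t$, and $y^t$ lies in a block. This is a contradiction. $\square$

If $kw\le N-\gamma$, Proposition 5 proves Theorem 2, because $x^{t-1}u\in M_i\setminus S^tV_i$ for $0\ne x\in V_i$ and $u\notin V_i$.

From now on, let $kw>N-\gamma$. By (1), the number $f=\lfloor k/2\rfloor$ satisfies
$$f\ge14\mu w\ge\gamma+2n.\tag{3}$$
Let $E=\sum Y_i$ consist of $f$ generic translates $g_iX_1$, along with one generic translate of $S^tV$ if $k$ is odd. Separating each pair as above gives a union $\Lambda(\varepsilon)$ of $k$ subspaces. They are pairwise disjoint for small $\varepsilon\ne0$.

Every subspace strictly between $X_0$ and $X_2$ is a translate of $X_1$. By Proposition 4, $\dim E=\min\{N,kw\}$. Semicontinuity now gives, for generic $\Lambda$,
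$$\dim I_t=\max\{\ell,0\}.\tag{4}$$

It is not enough to show that $E$ has no unwanted zeros, since an unwanted zero of $\Lambda(\varepsilon)$ might converge to one of the supports. The next lemma accounts for this. For the unpaired block, we take $T(\varepsilon)=S^tV$ and omit $V'_\varepsilon$.

**Lemma 4.** *Consider limits in $\mathbb P(S^t/T(0))$ of points of $\mathbb P(S^t/T(\varepsilon))$, as $\varepsilon\to0$ through non-zero values.*

- *Let $Z$ be the set of limits of classes $[y^t]$, where $y\notin V\cup V'_\varepsilon$ tends to a non-zero point of the support.*
- *Let $Z'$ be the set of limits of classes $[x^{t-1}u]$, where one of $V,V'_\varepsilon$ contains $x\ne0$ but not $u$.*

*Then $Z$ and $Z'$ are algebraic subsets of $\mathbb P(M/T(0))$, with $\dim Z\le n-1$ and $\dim Z'\le n-2$.*

*Proof.* The triples $(\varepsilon,[y],[y^t])$ form an irreducible family of dimension $n$. The fiber of its closure over $\varepsilon=0$ has dimension at most $n-1$, and $Z$ is the image of a closed subset of this fiber. The families defining $Z'$ have dimension at most $1+(d-1)+(n-d-1)=n-1$, which gives the second bound.

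For fixed $\varepsilon$, the class $[x^{t-1}u]$ is the limit of $[(x+su)^t]$ as $s\to0$. So $Z'\subseteq Z$, and it remains to show that $Z\subseteq\mathbb P(M/T(0))$.

Represent a point of $Z$ by $z=\lim z_\varepsilon$, where $z_\varepsilon\in T(\varepsilon)+\langle y_\varepsilon^t\rangle$ and $y_\varepsilon\to y_0$. Any covector $\partial$ killing $y_0$ is a limit of covectors $\partial_\varepsilon$ killing $y_\varepsilon$. The derivative $\partial_\varepsilon z_\varepsilon$ lies in the degree $t-1$ version of $T(\varepsilon)$, so $\partial z\in Y'$.

Since $y_0$ is in the support, there is a basis $y_0,u_2,\ldots,u_n$ in which $Y'$ is spanned by monomials. Then $M$ is also spanned by monomials, and it contains $y_0^t$. With $\partial_j$ dual to $u_j$, the operator $\sum_{j\ge2}u_j\partial_j$ sends $z$ into $M$. It multiplies each monomial other than $y_0^t$ by a positive integer, so $z\in M$. $\square$

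We now move the vectors $o^{t-1}b_1$ to avoid these sets. Fix generic elements $g_j$ and an index $i$. Let $F$ index the pairs other than block $i$, so that $f'=|F|\ge f-1$. For $\beta\in\mathbb C^F$, let $E(\beta)$ be obtained from $E$ by replacing $b_1$ with $b_1+\beta_jb_2$ in each block $j\in F$. This changes neither block $i$ nor any support.

**Proposition 6.** *Suppose $\ell\ge0$. Let $z\in M_i\setminus Y_i$, or let $z=y^t$ with $y$ outside all the supports. Then $\{\beta:z\in E(\beta)\}$ has codimension at least $\min\{n,\ell\}$.*

*Proof.* For $J\subseteq F$, let $E_J$ be obtained from $E$ by using $X_2$ on $J$ and $X_0$ on $F\setminus J$. Its blocks have total dimension $N-\ell-f'+2|J|$, so
$$c_J-e_J=\ell+f'-2|J|.\tag{5}$$
If $z\in E(\beta)$, then there are a set $J$ and non-zero scalars $\alpha_j$ with
$$z\equiv\sum_{j\in J}g_j\big(o^{t-1}(\alpha_jb_1+\alpha_j\beta_jb_2)\big)\pmod{E_\emptyset}.$$
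In particular, $z\in E_J$. If $|J|<n$, then by (3) the blocks of $E_J$ have total dimension at most $N-\gamma$, contradicting Proposition 5. So $|J|\ge n$.

For fixed $J$, the congruence is a linear system in the pairs $(\alpha_j,\alpha_j\beta_j)$. Its solution space has dimension at most $e_J$. The corresponding vectors $\beta$ therefore have codimension at least $|J|-e_J$. There are three cases.

- If $e_J=0$, this number is at least $n$.
- If $c_J=0$, then (5) gives $|J|-e_J=\ell+f'-|J|\ge\ell$.
- Otherwise, (5), Lemma 3(2) and (3) give
$$2(|J|-e_J)=\ell+f'-(c_J+e_J)\ge f-1-v^2\ge2n.$$

There are finitely many sets $J$, so we are done. $\square$

*Proof of Theorem 2.* Let $Z_i$ and $Z_i'$ be the sets of Lemma 4 for block $i$. By Proposition 6 and a dimension count, the following hold with $E(\beta)$ in place of $E$, for generic $\beta$.

1. If $\ell\ge n-1$, then $\mathbb P(E/Y_i)$ avoids $Z_i'$.
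2. If $\ell\ge n$, then $\mathbb P(E/Y_i)$ avoids $Z_i$, and $y^t\notin E$ for every $y$ outside the supports.

Passing from $E$ to $E(\beta)$ only changes the elements $g_j$, and the two conditions are constructible. So they hold for generic $g$, for all $i$ at once.

Let $\ell\ge n-1$. Since $\dim E=kw$, the space $\mathcal V_t$ of $\Lambda(\varepsilon)$ is a direct sum for small $\varepsilon\neq0$, and it converges to $E$. Suppose that it failed to detect normals along a sequence $\varepsilon\to0$. By compactness, we would obtain a point of some $Z_i'$ in $\mathbb P(E/Y_i)$. Thus it detects normals for all small $\varepsilon\ne0$.

Now let $\ell\ge n$, and suppose that there are unwanted zeros $y_\varepsilon$ along a sequence $\varepsilon\to0$. After scaling and passing to a subsequence, $y_\varepsilon\to y_0\ne0$. Then $y_0^t\in E$, so $y_0$ lies in the support of some block $i$. A further subsequence gives a point of $Z_i$ in $\mathbb P(E/Y_i)$, which is a contradiction.

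By Lemma 2, both conclusions pass from $\Lambda(\varepsilon)$ to a generic $\Lambda$. Finally, if $\ell<n$, then (4) and Proposition 2 show that $\Lambda$ is not cut out in degree $t$. $\square$

## 6 Generators of the Ideal

To prove Theorem 3, we apply Proposition 4 in a different module. View elements of the symmetric algebra as polynomials on $(\mathbb C^n)^*$, and let $\delta$ be the exterior derivative. Then $\mathbb C^n\otimes S^t$ is a space of 1-forms, and its closed forms are $\delta S^{t+1}$. By Pieri's rule,
$$L=\delta(\mathbb C^n\otimes S^t)\subseteq\textstyle\bigwedge^2\mathbb C^n\otimes S^{t-1}$$
is irreducible. Its dimension is $nN_t-N_{t+1}=N_t(n-1)t/(t+1)\ge nN_t/2$.

For a subspace $V$, put $W(V)=\delta(\mathbb C^n\otimes S^tV)$. The coefficients of these 2-forms lie in $S^{t-1}V$. When $\dim V=d$, the dimension $\tilde w$ of $W(V)$ is less than $nw_t$.

**Lemma 5.** *The map $(\mathbb C^n)^*\otimes I_t\to I_{t+1}$ is injective if $\sum W(V_i)=L$, and surjective if this sum is direct.*

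*Proof.* Regard multiplication as a map into all forms of degree $t+1$. Up to a scalar, its transpose is
$$S^{t+1}\to\mathbb C^n\otimes(S^t/\mathcal V_t),\qquad z\mapsto\delta z.$$
The cokernel of the transpose is $L/\sum W(V_i)$, which proves the first claim.

For the second, we must show that its kernel is $\mathcal V_{t+1}$. Let $\delta z=\sum\zeta_i$ with $\zeta_i\in\mathbb C^n\otimes S^tV_i$. Then $\sum\delta\zeta_i=0$, so each $\zeta_i$ is closed, say $\zeta_i=\delta z_i$. All derivatives of $z_i$ lie in $S^tV_i$, so $z_i\in S^{t+1}V_i$. Hence $z=\sum z_i\in\mathcal V_{t+1}$. $\square$

A collision of two subspaces now loses several dimensions at once. To lose exactly one, we instead let $t+1$ subspaces meet a common plane.

**Proposition 7.** *Let $n\ge3d+1$ and $t\ge2$. There are $d$-dimensional subspaces $V_0,\ldots,V_t$ for which $X_0=\sum W(V_a)$ has dimension $(t+1)\tilde w-1$. Furthermore, there is $X_2\subseteq L$ containing $X_0$ with codimension two, such that every subspace strictly between them is a limit of sums of $t+1$ spaces $W(V)$.*

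*Proof.* Write $\mathbb C^n=\Pi\oplus Q$ with $\dim\Pi=2$. Choose pairwise non-proportional vectors $x_0,\ldots,x_t\in\Pi$ and generic $(d-1)$-dimensional subspaces $U_0,\ldots,U_t\subseteq Q$. Any three of the $U_a$ are independent. Put $V_a=\langle x_a\rangle\oplus U_a$.

We first find the linear relations among the spaces $S^{t-1}V_a$. These split according to their degree $j$ in $Q$. For $j=0$ there is one relation up to scale,
$$\sum c_ax_a^{t-1}=0,$$
and all its coefficients are non-zero.

For $j\ge1$, suppose $\sum x_a^{t-1-j}\varphi_a=0$ with $\varphi_a\in S^jU_a$. Apply $t-1-j$ covectors on $\Pi$, each killing a different $x_a$ with $a\ne0$. There remain $j+1$ indices $a\ne0$. Kill their terms with $j$ covectors on $Q$, using the first for two of the $U_a$ and the others for one each. These covectors can have arbitrary restrictions to $U_0$, so $\varphi_0=0$. By symmetry, there are no relations with $j\ge1$.

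It follows that any relation $\sum\theta_a=0$ with $\theta_a\in W(V_a)$ has $\theta_a=c_ax_a^{t-1}\omega$ for a constant 2-form $\omega$. Since $\theta_a$ is closed, $\delta x_a\wedge\omega=0$ for every $a$. So $\omega$ is a multiple of $\omega_0=\delta x_0\wedge\delta x_1$. Conversely, $x_a^{t-1}\omega_0\in W(V_a)$ for every $a$. Thus the $W(V_a)$ satisfy exactly one relation.

For $b\in Q$, put
$$\kappa(b)=\delta(x_0^{t-1}b)\wedge\delta x_1\in L.$$
Its coefficient on $\omega_0$ is $(t-1)x_0^{t-2}b$. Suppose $b\notin U_0+U_1+U_2$. Take covectors on $\Pi$ killing $x_3,\ldots,x_t$, and a covector on $Q$ killing $U_0+U_1+U_2$ but not $b$. Their product kills every $S^{t-1}V_a$ but not $x_0^{t-2}b$. Hence $\kappa(b)\notin X_0$.

Since $\dim Q\ge3(d-1)+2$, there is a two-dimensional $B\subseteq Q$ disjoint from $U_0+U_1+U_2$. Put $X_2=X_0+\kappa(B)$.

Finally, let $0\ne b\in B$, and replace $x_0$ by $x_0+\varepsilon b$ in $V_0$. The new sum contains
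$$(x_0+\varepsilon b)^{t-1}\,\delta(x_0+\varepsilon b)\wedge\delta x_1.$$
It also contains $x_0^{t-1}\omega_0$, which lies in $\sum_{a\ge1}W(V_a)$. The difference of these two forms, divided by $\varepsilon$, tends to $\kappa(b)$. So the limit of the sum contains $X_0+\langle\kappa(b)\rangle$, and equality follows by dimension. $\square$

*Proof of Theorem 3.* By Lemma 5, it is enough to show that $\sum W(V_i)$ is direct or equals $L$. Put $v=(t+1)nw_t$, so that $\dim X_2\le v$.

If $k\ge(t+1)v^2$, form $\lfloor k/(t+1)\rfloor\ge v^2$ groups of $t+1$ subspaces. Degenerate each group as in Proposition 7, and apply Proposition 4, using $T=W(V_0)$ for the leftover subspaces. Semicontinuity gives the claim.

If $k<(t+1)v^2$, then (2) gives
$$(k+\tilde w)\tilde w\le\tfrac32(t+1)^3n^3w_t^3\le nN_t/2\le\dim L.$$
By Lemma 3(1), each $W(V_i)$ is disjoint from the sum of the others. $\square$

*Proof of Corollary 1.* For (1), degree one never works and $\ell_1<n$. Theorem 1 handles degree two when $k\ge3$. When $k=2$, quadrics work and $\ell_2\ge n$. Theorem 2 handles all remaining pairs $(n,t)$ but finitely many. For each omitted pair, $k\ge N_t$ forces both $I_t=0$ and $\ell_t\le0$, so only finitely many $k$ are lost.

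For (2), the ratio $N_s/w_s$ increases with $s$, so $t\ge3$. For fixed $n$, the degree $t$ tends to infinity with $k$. Outside finitely many pairs $(n,k)$, we can therefore apply Theorem 3 in degree $t$, and the formula $\dim I_s=\max\{\ell_s,0\}$ for $s=t-1$ and $s=t$. In particular, $I_{t-1}=0$ and $\sum S^tV_i$ is direct.

Differentiating a relation shows that $\sum S^sV_i$ is direct for all $s\ge t$. Hence $\dim I_{t+1}=\ell_{t+1}$, and Theorem 3 gives the number of generators of degree $t+1$. In any degree $s\ge t+1$, the spaces $W(V_i)$ are independent, because their coefficients lie in the independent spaces $S^{s-1}V_i$. By Lemma 5, there are no further generators. $\square$

## 7 Conclusions and Future Work

We have determined exactly which generic unions of subspaces of equal dimension are quadratic sets. We have also found the degree needed to cut out a generic union, and the generators of its ideal, in the ranges of Corollary 1. The positive parts of Theorem 2 hold for generic real unions as well, so they give a feature space in which GPCA or a completion method can recover the subspaces.

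Some cases remain open. We expect that condition (1) can be removed from Theorem 2, but our proof needs many subspaces to collide. For $t\ge3$, we have not treated $n<3d$, and we have proved the necessity of $\ell_t\ge n$ only over $\mathbb C$. Finally, condition (2) fails for $t=2$, so we do not know the exact number of subspaces at which the ideal stops being generated by quadrics.

## Appendix: Proofs

*Proof of Proposition 1.* We have $N_3\ge n^3/6$, $w_3\le d^3/2$ and $2w_2+1\le7d^2/4$. So (1) holds at $t=3$ if $n\ge40d^4$, and (2) does if $n\ge144d^9$.

When $t$ increases by one, $N_t$ is multiplied by $1+\frac{n-1}{t+1}$. The right-hand sides of (1) and (2) are multiplied by at most
$$\Big(1+\frac{d-1}t\Big)^3\le1+\frac{d^3-1}t\qquad\text{and}\qquad\Big(1+\frac{2d-1}{t+1}\Big)^3\le1+\frac{8d^3-1}{t+1},$$
respectively. Both conditions therefore persist when $n\ge8d^3$.

For each of the finitely many remaining $n$, the number $N_t$ grows like $t^{n-1}$. The right-hand sides grow like $t^{3d-3}$ and $t^{3d}$, so each condition holds for large $t$. $\square$

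*Proof of Lemma 1.* Consider the variety of tuples $(p,g,\tau)$ with $(p,g)\in O$, $\tau_i\in T_i$ and $z(p)=\sum g_i\tau_i$. Some component dominates $G^m$. At a generic point of this component, the projection to $G^m$ is a submersion.

Put $\lambda_i=g_i\tau_i$. Lift the tangent vector that moves only $g_i$, in the direction $\xi\in\mathfrak g$. Differentiating the equation gives
$$dz_p(\dot p)=\xi\lambda_i+\sum_jg_j\dot\tau_j.\qquad\square$$

For the next two proofs, let $\tilde P$ be the blow-up of $\mathbb P^{n-1}$ along the $\mathbb PV_i$. Let $H$ be the hyperplane class, and let $D=\sum D_i$ be the exceptional divisor. Elements of $I_t$ are sections of $\mathcal O(tH-D)$. They detect normals exactly when they have no common zero on $D$. Both properties of Definition 1 hold exactly when they have no common zero on $\tilde P$.

*Proof of Lemma 2.* Over the stated configurations, the spaces $I_t$ form a vector bundle, and $\tilde P$ and $D$ form proper families. The set of common zeros is closed, so its image in the base is closed. $\square$

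*Proof of Proposition 2.* The zero set of at most $n-2$ forms in $\mathbb P^{n-1}$ is connected [Laz04, Theorem 3.3.3], while $\mathbb P\Lambda$ is not. This handles $\ell_t\le n-2$.

Let $\ell_t=n-1$, and suppose $\Lambda$ is cut out. Then $n-1$ sections have no common zero on the $(n-1)$-dimensional variety $\tilde P$, so $(tH-D)^{n-1}=0$.

The class $H-D_i$ defines the projection from $V_i$. Thus $(H-D_i)^jH^{n-1-j}$ equals $1$ for $j<n-d$ and $0$ otherwise. Expanding $tH-D_i=(t-1)H+(H-D_i)$, and using that the $D_i$ are disjoint, we get
$$(tH-D)^{n-1}=t^{n-1}-k\chi,\qquad\chi=\sum_{j=0}^{d-1}\binom{n-1}j(t-1)^j.$$
It remains to show that $k\chi<t^{n-1}$.

Let $t=2$, so that $kw_2=\binom n2+1$.

- If $d=1$, then $k\chi=\binom n2+1<2^{n-1}$ for $n\ge4$. The case $n=3$ is the excluded one.
- The cases $2\le d\le6$ do not occur. There $w_2$ is divisible by $3$ or $5$, and $\binom n2+1$ never is.
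- If $d\ge7$, then $k\le(n/d)^2$ and $\chi\le2\binom{n-1}{d-1}$, so
$$\frac{k\chi}{2^{n-1}}\le\frac{4n}d\binom nd2^{-n}.$$
This bound decreases with $n$ for $n\ge3d$. At $n=3d$ it equals $12\binom{3d}d8^{-d}$, which decreases with $d$ and is less than $0.67$ at $d=7$.

Now let $t\ge3$ and $d\ge2$. The number $\chi$ counts the words in $\{0,\ldots,t-1\}^{n-1}$ with at most $d-1$ non-zero letters, so $\chi\le\binom{n-1}{d-1}t^{d-1}$. Since $k<N_t/w_t$,
$$\frac{k\chi}{t^{n-1}}<\frac1{(n-d)!}\prod_{i=d}^{n-1}\Big(1+\frac it\Big)\le\binom{n+2}{d+2}3^{d-n}.$$
The last expression decreases with $n$ for $n\ge3d$. At $n=3d$ it equals $\binom{3d+2}{d+2}9^{-d}$, which decreases with $d$ and equals $70/81$ at $d=2$. $\square$

## References

[BC23] Alexander Taveira Blomenhofer and Alex Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

[CCG10] Enrico Carlini, Maria Virginia Catalisano, and Anthony V. Geramita. Bipolynomial Hilbert functions. *Journal of Algebra*, 324:758–781, 2010.

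[CCG12] Enrico Carlini, Maria Virginia Catalisano, and Anthony V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *Journal of Algebra*, 362:70–83, 2012.

[CT24] Aldo Conca and Manolis C. Tsakiris. On the Castelnuovo–Mumford regularity of subspace arrangements. arXiv:2402.02305, 2024.

[DS02] Harm Derksen and Jessica Sidman. A sharp bound for the Castelnuovo–Mumford regularity of subspace arrangements. *Advances in Mathematics*, 172:151–157, 2002.

[Gad22] Christopher Gadzinski. The Veronese hitting subspace method for subspace clustering with missing data. Preprint, August 2022.

[GKT23] Fulvio Gesmundo, Leonie Kayser, and Simon Telen. Hilbert functions of chopped ideals. arXiv:2307.02560, 2023.

[HH82] Robin Hartshorne and André Hirschowitz. Droites en position générale dans l'espace projectif. In *Algebraic Geometry (La Rábida, 1981)*, Lecture Notes in Mathematics 961, pages 169–188. Springer, 1982.

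[HHT26] Xin Hong, Yi-Song Huang, and Manolis Tsakiris. A sublinear bound for the regularity of subspace arrangements. arXiv:2607.18892, 2026.

[HS96] André Hirschowitz and Carlos Simpson. La résolution minimale de l'idéal d'un arrangement général d'un grand nombre de points dans $\mathbb P^n$. *Inventiones Mathematicae*, 126:467–503, 1996.

[Idà90] Monica Idà. On the homogeneous ideal of the generic union of lines in $\mathbb P^3$. *Journal für die reine und angewandte Mathematik*, 403:67–153, 1990.

[Laz04] Robert Lazarsfeld. *Positivity in Algebraic Geometry I*. Springer, 2004.

[Nen17] Gleb Nenashev. A note on Fröberg's conjecture for forms of equal degrees. *Comptes Rendus Mathématique*, 355:272–276, 2017.

[OPAB+21] Greg Ongie, Daniel Pimentel-Alarcón, Laura Balzano, Rebecca Willett, and Robert D. Nowak. Tensor methods for nonlinear matrix completion. *SIAM Journal on Mathematics of Data Science*, 3(1):253–279, 2021.

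[Ord26] Order-tight bounds for the Castelnuovo–Mumford regularity of subspace arrangements. arXiv:2612.24661, 2026.

[Rad42] Richard Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

[VMS03] René Vidal, Yi Ma, and Shankar Sastry. Generalized principal component analysis (GPCA). In *IEEE Conference on Computer Vision and Pattern Recognition*, 2003.
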